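# Sharp Limits on Tight and Efficient Bounds for the Spectral Norm of Convolutional Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral norm of a convolutional layer is its Lipschitz constant, and many methods try to estimate it at a cost that does not grow with the image size $n$. All of them give up either some accuracy or this independence. In this paper, we determine where the trade-off becomes unavoidable, for all four standard paddings. For $3\times3$ kernels with zero or circular padding, relative error $O(n^{-2})$ is attainable in time polynomial in $\log n$ and the size of the kernel. We prove that, for every $\delta>0$, reaching error $n^{-2-\delta}$ is PSPACE-complete for zero padding and NP-complete for circular padding. For replicate and reflect padding, error $n^{-\delta}$ is already PSPACE-complete, and computing the digits of the best resolution-independent Lipschitz constant is PSPACE-hard. We also construct one fixed zero-padded layer whose norm is PSPACE-hard as a function of $n$ alone.

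## 1 Introduction

Robustness certificates and spectral regularizers for CNNs need the spectral norm of the Jacobian $T_n$ of a convolution on $n\times n$ images. This matrix has $c_{in}n^2$ columns, yet it is specified by a small kernel and the number $n$. One may therefore hope to find $\|T_n\|_2$ without paying for the resolution.

Grishina, Gorbunov and Rakhuba [13] do this up to a constant factor. For an $h\times w$ kernel $K$ with zero or circular padding, they prove $\|K\|_\sigma\le\|T_n\|_2\le\sqrt{hw}\,\|K\|_\sigma$, where $\|K\|_\sigma$ is the tensor spectral norm. They also point out that the frequencies that give the exact singular values are known for circular padding but not for zero padding. This raises three questions. How tight can a bound be if its cost is essentially independent of $n$? Does zero padding admit an exact formula like the circular one? Can one method serve every padding?

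In this work, we answer these questions under standard complexity assumptions (Table 1). We allow any algorithm that runs in time polynomial in $\log n$ and the bit size of the kernel. For zero and circular padding, the best attainable error exponent is exactly $2$. Beyond it the two paddings separate, so zero padding has no formula of the circular type unless NP = PSPACE. For replicate and reflect padding, no positive exponent is attainable.

The proofs show that a single linear layer can simulate a two-counter machine. The obstacle is that the machine must turn around at the border of the image, whereas a zero-padded border only absorbs. We build a reflecting border out of a resonance that spans the whole image. Running the machine in a Laguerre basis instead of the pixel basis then gives the sharp exponent.

## 2 Related work

The work [20] computes the singular values of a circular convolution from $n^2$ small matrices. The bounds of [1, 13, 21, 25] are independent of $n$ but inexact. Gram iteration [9] gives convergent upper bounds for circular padding, and [10] extends it to zero padding and compares different resolutions using sampling inequalities [18]. The $n^{-2}$ convergence of extreme Toeplitz eigenvalues is classical, see [7]. Known hardness results for Lipschitz constants [8, 22] rely on nonlinear activations. We know of no earlier hardness result for the spectral norm of a linear convolutional layer.

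The closest results come from complexity theory. Fefferman and Lin [11] show that the smallest eigenvalue of a sparse matrix described by a circuit is PSPACE-hard to approximate with exponential precision. We borrow their use of configuration graphs, but their matrices have no translation invariance. Gottesman and Irani [12] encode an input in the size of a translation-invariant system, as we do in Theorem 4. Their many-body state space is exponential in the number of sites, while ours is linear. Path problems in periodic graphs are PSPACE-complete on boxes [24] and NP-complete on tori [14]. The problems of [24] become polynomial when the edge displacements are bounded, as they are for a $3\times3$ kernel. Our auxiliary channels are in the spirit of the gadgets of [15].

**Table 1.** Complexity of the spectral norm for $3\times3$ kernels. The resolution $n$ is given in binary and the number of bits $b$ in unary. The entries "P" follow from classical tools. The hardness results are new.

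| Padding | Error $n^{-\alpha}$, $0<\alpha<2$ | Error $n^{-\alpha}$, $\alpha>2$ | $b$ bits of the supremum over $n$ |
|---|---|---|---|
| circular | P | NP-complete | P |
| zero | P | PSPACE-complete | P |
| replicate, reflect | PSPACE-complete | PSPACE-complete | PSPACE-hard |

## 3 Preliminaries and notation

### 3.1 Background on convolutions

Let $n\ge4$ and $[n]=\{0,\dots,n-1\}$, and let $\delta_j$ be the standard basis vectors. For $x\in\mathbb C^n$ put $(R_kx)_j=x_{j+k}$. The padding specifies the missing values:

$$(x_{-1},x_n)=\begin{cases}(0,0)&\text{zero},\\(x_{n-1},x_0)&\text{circular},\\(x_0,x_{n-1})&\text{replicate},\\(x_1,x_{n-2})&\text{reflect}.\end{cases}$$

A $3\times3$ kernel with blocks $K_{k,l}\in\mathbb R^{c_{out}\times c_{in}}$ and stride 1 has the Jacobian

$$T_n=\sum_{k,l=-1}^{1}K_{k,l}\otimes R_k\otimes R_l .$$

For a fixed rational $\alpha>0$ we study the following promise problem.

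**Gap($\alpha$).** Given a rational $3\times3$ kernel and $n$ in binary, distinguish $\|T_n\|_2\ge1+n^{-\alpha}$ (yes) from $\|T_n\|_2\le1$ (no).

Any upper bound with relative error below $n^{-\alpha}$ solves Gap($\alpha$).

We embed $\mathbb C^n$ in $\ell^2(\mathbb N)$ by appending zeros, and write $S\delta_j=\delta_{j+1}$ for the shift on $\ell^2(\mathbb N)$. Inner products are linear in the second argument. A quadratic expression in sequences is applied to images along a direction $d\in\{1,2\}$ by summing it over all lines in that direction. We use the subscript $d$ when the direction matters.

### 3.2 Spectral density matrix

Put $F(\tau)=\sum_{k,l}K_{k,l}e^{i(k\tau_1+l\tau_2)}$ and $\|F\|_2=\max_\tau\|F(\tau)\|_2$. For zero padding, $\|T_n\|_2\le\|F\|_2$ [25, Lemma 4]. For circular padding [20],

$$\|T_n\|_2=\max_{j\in[n]^2}\|F(2\pi j/n)\|_2. \tag{1}$$

### 3.3 Local forms

A *local form* is a function $Q(\xi)=\operatorname{Re}\langle\xi,X_n\xi\rangle$, where $X_n$ is the Jacobian of a complex $3\times3$ kernel with $c_{in}=c_{out}$. The entries of all our kernels can be computed to any number of bits in polynomial time.

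**Lemma 1.** *Let $\|X_n\|_2\le\Lambda$ and $0<\gamma\le\Lambda$. From the kernel of $X_n$ and the numbers $\gamma,\Lambda$, one can compute in polynomial time a real rational kernel such that:*

1. *if $Q\ge0$, then $\|T_n\|_2\le1$;*
2. *if $Q(\xi)\le-\gamma\|\xi\|^2$ for some $\xi\ne0$, then $\|T_n\|_2\ge1+\Omega(\gamma^2/\Lambda^2)$.*

*For zero and circular padding, the gap improves to $\Omega(\gamma/\Lambda)$.*

*Proof.* With $\varepsilon=\gamma/\Lambda^2$ we have
$$\|(I-\varepsilon X_n)\xi\|^2=\|\xi\|^2-2\varepsilon Q(\xi)+\varepsilon^2\|X_n\xi\|^2.$$
Thus $\|I-\varepsilon X_n\|_2^2$ is at most $1+\gamma^2/\Lambda^2$ in the first case and at least $1+2\gamma^2/\Lambda^2$ in the second. For zero and circular padding, $R_{-1}=R_1^T$, so we may replace $X_n$ by its Hermitian part. Then $\|I-X_n/\Lambda\|_2$ is at most $1$ or at least $1+\gamma/\Lambda$, respectively.

Splitting each channel into real and imaginary parts preserves the norm. Finally, rescale so that $1$ lies in the middle of the gap, and round. Changing the entries by at most $\eta$ changes the norm by $O(c_{in}\eta)$, uniformly in $n$. ∎

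### 3.4 Laguerre basis

For an integer $L\ge2$ let
$$\rho=1-1/L,\qquad W=(S-\rho I)(I-\rho S)^{-1},\qquad \ell_0=\sqrt{1-\rho^2}\,(\rho^j)_{j\ge0},\qquad \ell_a=W^a\ell_0 .$$
The discrete Laguerre sequences $\ell_a$ form an orthonormal basis of $\ell^2(\mathbb N)$, see [23]. Hence $W$ is the shift of this basis, and $\Pi=I-WW^*$ is the projection onto $\ell_0$. Direct computation gives

$$(I-\rho S)^{-1}=\frac{I+\rho W}{1-\rho^2},\qquad \|(I-S)\ell_a\|^2=\|(I-S)\ell_0\|^2=\frac2L. \tag{2}$$

The generating function of $\ell_a$ is $\sqrt{1-\rho^2}\,w(z)^a/(1-\rho z)$, where $w(z)=(z-\rho)/(1-\rho z)$. On the circle $|z|=1+1/(2L)$ we have $|1-\rho z|\ge1/(2L)$ and
$$|w|^2=1+\frac{(|z|^2-1)(1-\rho^2)}{|1-\rho z|^2}\le10.$$
Cauchy's estimate gives $|\ell_a(j)|\le2L\,4^a(1+1/(2L))^{-j}$. So if $L$ is at most a fixed power of $N$ and $N$ is large, then

$$\Big(\sum_{j\ge LN^2}|\ell_a(j)|^2\Big)^{1/2}\le2^{-N}\qquad\text{for all }a\le N. \tag{3}$$

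### 3.5 Grid automata

A *grid automaton* [4] has finitely many states and a head on $\mathbb N^2$ or $[n]^2$. Each state does one of three things:

- it moves the head one step along an axis and passes to a next state;
- it branches according to whether the head lies on a given side of the grid;
- it halts, accepting or rejecting.

On $\mathbb N^2$ this is a two-counter machine. The run starts at the origin in a state $st$. We always let the automaton begin with two tests and reject if the head is not at the origin.

A configuration $\omega$ is a state together with a position, and $\omega^+$ is its successor. A function $y$ on configurations is an image with one channel $y_q$ for each state $q$. We put $y(\omega^+)=0$ if $\omega$ halts or tries to leave the grid.

**Lemma 2.** *Fix a language in PSPACE. From a word one can compute in polynomial time an integer $N$ in binary, larger than any prescribed constant, and a form on images over $\mathbb N^2$,*

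$$E(y)=\langle y,Ay\rangle-\sum\|v+W_d^*u\|^2-\sum\|\Pi_du\|^2. \tag{4}$$

*Here $A$ acts on channels only, $\|A\|_2\le N$, and there are at most $N$ channels and terms. Each term has its own direction $d$ and linear combinations $u,v$ of channels, with coefficient vectors of norm at most $2$. For every $L$:*

1. *if the word is not in the language, then $E(y)\ge\|y\|^2/N$ for all $y$;*
2. *otherwise $E(y)\le-1/N$ for a unit $y$ with channels in $\operatorname{span}\{\ell_a\otimes\ell_b:a,b<N\}$.*

*Proof.* We use Minsky's prime coding [17]. Take a polynomial-space Turing machine for the language and assign a different small prime to each pair (cell, symbol). Store the tape in the first coordinate as the product of the primes that occur. Keep the state and head position of the machine in the finite control. Using the second coordinate, $O(p)$ states suffice to multiply by $p$, divide by $p$, or test divisibility by $p$.

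This gives an automaton with polynomially many states that writes the word and decides it. Its run has at most $Z=2^{\mathrm{poly}}$ configurations. Enlarge $Z$ so that it exceeds the number of states and a large constant. With $\kappa=1-1/Z$, set

$$E_0(y)=\sum_{\omega\text{ not accepting}}|y(\omega)-\kappa y(\omega^+)|^2-\frac{\|y_{st}\|^2}{2Z}.$$

Suppose the word is rejected. The run from any $\omega$ in state $st$ rejects within $Z$ configurations. By telescoping and Cauchy–Schwarz, $|y(\omega)|^2$ is at most $Z$ times the sum of the squared residuals along that run. Each configuration lies on at most two of these runs, namely those started at the origin and at its own position. Hence $E_0\ge0$.

Suppose the word is accepted in the configuration $\omega^*$. Put $y(\omega)=\kappa^t$ if $\omega$ reaches $\omega^*$ in $t\le Z^2$ steps, and $y(\omega)=0$ otherwise. Nonzero residuals occur only for $t=Z^2+1$, and they are at most $e^{-Z}$ in modulus. Configurations with $t\le Z^2+1$ have coordinates below $2Z^2$, so there are at most $4Z^5$ of them. Therefore
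$$E_0(y)\le4Z^5e^{-2Z}-\frac{\kappa^{2Z}}{2Z}\le-\frac1{40Z},\qquad\|y\|^2\le4Z^5.$$
Both claims now hold for $N=Z^7$ and $E(y)=E_0(y)+\|y\|^2/N$, once position $(a,b)$ is identified with $\ell_a\otimes\ell_b$.

Under this identification, a move contributes $\|v+W^*u\|^2$ or $\|u+Wv\|^2$. A test contributes $\|\Pi u\|^2+\|v\|^2-\|\Pi v\|^2$. The following identities bring $E$ to the shape (4):
$$\|\Pi u\|^2=\|u\|^2-\|W^*u\|^2,\qquad\|u+Wv\|^2=\|v+W^*u\|^2+\|\Pi u\|^2,$$
$$\|v+W^*u\|^2=2\|v\|^2+2\|u\|^2-2\|\Pi u\|^2-\|v-W^*u\|^2.\qquad∎$$

## 4 Main results

We begin with zero padding, the default in convolutional architectures.

**Theorem 1.** *For zero padding, Gap($\alpha$) is in P if $\alpha<2$ and is PSPACE-complete if $\alpha>2$.*

*Proof.* The upper bounds are proved in Section 5. For hardness, take $N$ and $E$ from Lemma 2. Fix an integer $k\ge3$ with $12/k<\alpha-2$, and put
$$n=N^k,\qquad L=N^{k-2}.$$
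We remove the two kinds of nonlocal terms in (4) by adding channels.

*Step 1: a reflecting border.* Suppose a unit vector $\phi\in\mathbb R^n$ and a Hermitian $n\times n$ matrix $G$ satisfy

$$G\phi=0,\qquad G\succeq I-\phi\phi^T,\qquad\beta:=\langle\ell_0,\phi\rangle>0. \tag{5}$$

For $u\in\ell^2(\mathbb N)$ and $x\in\mathbb C^n$, define
$$M(u,x)=\|\Pi(u-x)\|^2-\frac{\beta^2}2\|x\|^2+N^3\langle x,Gx\rangle .$$
We claim that

$$M(u,x)\ge-\Big(1+\frac1{N^3-2}\Big)\|\Pi u\|^2,\qquad M\Big(u,\frac{2\langle\ell_0,u\rangle}\beta\phi\Big)=-\|\Pi u\|^2. \tag{6}$$

The equality follows by substitution. For the inequality, write $x=t\phi+x^\perp$ with $x^\perp\perp\phi$, and put $\eta=\langle\ell_0,u\rangle$ and $e=\langle\ell_0,x^\perp\rangle$. Since $|e|\le\|x^\perp\|$ and $\beta\le1$,
$$M(u,x)\ge|\eta-e-t\beta|^2-\tfrac12|t\beta|^2+(N^3-1)|e|^2\ge-|\eta-e|^2+(N^3-1)|e|^2 .$$
Minimizing over $e$ gives (6).

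For zero padding, let $\theta=\pi/(n+1)$ and take
$$\phi_j=\sqrt{\tfrac2{n+1}}\sin((j+1)\theta),\qquad G=(n+1)^2(2\cos\theta\,I-R_1-R_{-1}).$$
The eigenvalues of $R_1+R_{-1}$ are $2\cos(m\theta)$ for $1\le m\le n$, and $\phi$ belongs to $m=1$. Since $2\cos\theta-2\cos2\theta\ge12/(n+1)^2$, the conditions on $G$ hold. All terms of $\beta=\sum_j\ell_0(j)\phi_j$ are positive. Those with $L\le j<2L$ already give
$$\beta=\Omega\big((L/n)^{3/2}\big)=\Omega(N^{-3}).$$
As the imaginary part of a geometric sum, $\beta$ can be computed to any number of bits in polynomial time.

Replace each term $-\|\Pi_du\|^2$ of $E$ by $M(u,x)$ along direction $d$, with a new channel $x$ for each term. Then rewrite $\|\Pi(u-x)\|^2$ as $\|u-x\|^2-\|W^*(u-x)\|^2$. Call the result $E_1$. For a rejected word, (6) gives

$$E_1\ge\Big(\frac1N-\frac{4N}{N^3-2}\Big)\|y\|^2\ge0. \tag{7}$$

*Step 2: a local Laguerre shift.* All remaining nonlocal terms have the form $-\|f\|^2$ with $f=v+W^*u$. For each of them, add a channel $h$, put $g=Lh$, and replace the term by

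$$J(u,v,g)=(1+\rho^2)\|g\|^2-2\rho\operatorname{Re}\langle g,Sg\rangle-2\operatorname{Re}\langle g,v-\rho u\rangle-2\operatorname{Re}\langle Sg,u-\rho v\rangle . \tag{8}$$

Because $W(I-\rho S)=S-\rho I$, we have

$$J(u,v,g)=\|(I-\rho S)g-f\|^2-\|f\|^2. \tag{9}$$

Let $Q$ be the resulting form in all channels $\xi=(y,x,h)$. On images supported in $[n]^2$, the shift $S$ in (8) can be replaced by $R_{-1}$. So $Q$ is a local form, and we may take $\Lambda=O(N^4n^2)$. For a rejected word, (7) and (9) give $Q\ge E_1\ge0$.

*Step 3: a negative vector.* Suppose the word is accepted. First work on $\mathbb N^2$, writing $S+S^*$ for $R_1+R_{-1}$ in $G$. The form is still bounded by $O(N^4n^2)$ there.

Take $y$ from Lemma 2, each $x$ as in (6), and each $g=(I-\rho S)^{-1}f$. Then $Q(\xi)=E(y)\le-1/N$. We have $\|x\|\le4/\beta=O(N^3)$ and $\|h\|\le\|f\|=O(N^3)$. Hence $\|\xi\|^2=O(N^7)$.

It remains to fit $\xi$ into the image. Let $\mathcal L=\operatorname{span}\{\ell_0,\dots,\ell_N\}$, and write the direction of each term as the first tensor factor. The channels of $y$ lie in $\mathcal L\otimes\mathcal L$, and by (2) so do their contributions to $g$. Each $x$ lies in $\phi\otimes\mathcal L$. Its contribution to $g$ lies in $\phi'\otimes\mathcal L$, where $\phi'=(I-\rho S)^{-1}W^*\phi$.

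Since $(S-\rho I)\phi'=\phi-\Pi\phi$, the generating function of $\phi'$ is
$$\frac{\phi(z)-\phi(\rho)}{z-\rho}-\frac{\rho\,\phi(\rho)}{1-\rho z}.$$
Thus $\phi'$ is a vector supported in $[n]$ plus a multiple of $\ell_0$ of norm at most $L$. By (3), the part of $\xi$ outside $[n]^2=[LN^2]^2$ has norm at most $N^{O(k)}2^{-N}$. After deleting it, we still have $Q(\xi)\le-1/(2N)$.

Lemma 1 now applies with $\gamma=\Omega(N^{-8})$. It gives the gap $\Omega(N^{-12}n^{-2})=\Omega(n^{-2-12/k})$, which exceeds $n^{-\alpha}$ for large $N$. ∎

**Remark 1.** Theorem 1 rules out an analogue of (1) for zero padding unless NP = PSPACE. Suppose that $\|T_n\|_2=\max_j\|H(K,n,j)\|_2$, where $j$ ranges over strings of polynomial length and the matrices $H$ are computable to any number of bits in polynomial time. Then $j$ is a certificate that places Gap(3) in NP.

**Remark 2.** The theorem concerns the worst case and time polynomial in $\log n$. It does not conflict with methods whose cost is polynomial in $n$, or with the accuracy of the tensor norm bound on the kernels tested in [13].

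For replicate and reflect padding, $\|F\|_2$ is no longer an upper bound. For example, $R_{-1}\otimes R_{-1}$ has norm $2$ while $\|F\|_2=1$. The next theorem shows that the correct replacement for $\|F\|_2$ is itself intractable. Its second part has no resolution in the input.

**Theorem 2.** *For replicate and for reflect padding, Gap($\alpha$) is PSPACE-complete for every $\alpha>0$. Moreover, given a rational $3\times3$ kernel and $b$ in unary, computing $\sup_{n\ge4}\|T_n\|_2$ within $2^{-b}$ is PSPACE-hard.*

*Proof.* See Appendix A and Section 5. ∎

Circular padding has the same critical exponent as zero padding, with a smaller jump in complexity.

**Theorem 3.** *For circular padding, Gap($\alpha$) is in P if $\alpha<2$. It is NP-complete if $\alpha>2$, even for $c_{in}=c_{out}=4$.*

*Proof.* See Appendix B and Section 5. ∎

The kernels in Theorem 1 are tuned to $n$ and have polylogarithmically many channels. Neither feature is needed if we allow a larger filter and a larger exponent.

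**Theorem 4.** *There are a constant $C$ and one rational kernel of fixed odd size, with size-preserving zero padding, for which the following problem is PSPACE-hard: given $n$ in binary, compute $\|T_n\|_2$ within $n^{-C}$.*

*Proof.* See Appendix C. ∎

## 5 Computation of the spectral norm

The matching upper bounds use standard tools. We include them to complete the classification.

**Proposition 1.** *For $3\times3$ kernels with zero or circular padding,*
$$(1-Cn^{-2})\|F\|_2\le\|T_n\|_2\le\|F\|_2$$
*with an absolute constant $C$. For rational $t\ge0$, one can decide $\|F\|_2\le t$ in polynomial time.*

*Proof.* The blocks $K_{k,l}$ are Fourier coefficients of $F$, so $\|K_{k,l}\|_2\le\|F\|_2$. Let $\tau$ attain $\|F\|_2$.

For zero padding, compress $T_n$ to the unit spatial profile $\phi_{j_1}\phi_{j_2}e^{i(j_1\tau_1+j_2\tau_2)}$, with $\phi$ and $\theta$ from Step 1. The result is
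$$\sum_{k,l}(\cos\theta)^{|k|+|l|}K_{k,l}e^{i(k\tau_1+l\tau_2)},$$
which differs from $F(\tau)$ by $O(n^{-2})\|F\|_2$.

For circular padding, let $u,v$ be top singular vectors of $F(\tau)$. The function $\operatorname{Re}\langle u,F(\cdot)v\rangle$ is maximal at $\tau$ and has second derivatives $O(\|F\|_2)$. Evaluate it at the nearest grid point and use (1).

Finally, $\|F(\tau)\|_2\le t$ holds exactly when all coefficients in $\lambda$ of $\det(\lambda I+t^2I-F(\tau)^*F(\tau))$ are nonnegative. These coefficients are polynomials of degree $O(c_{in})$ in the four variables $\cos\tau_d,\sin\tau_d$, and interpolation finds them in polynomial time. Feasibility of polynomial inequalities in a fixed number of real variables is in P [19]. ∎

Consequently, $\sup_n\|T_n\|_2=\|F\|_2$ can be computed to $b$ bits by bisection. For $\alpha<2$ and large $n$, testing $\|F\|_2\le(1-Cn^{-2})^{-1}$ solves Gap($\alpha$). The finitely many small $n$ are handled directly.

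**Proposition 2.** *Gap($\alpha$) is in PSPACE for all four paddings, and in NP for circular padding.*

*Proof.* The matrix $I-T_n^TT_n$ has exponential order, and each entry is computable in polynomial time. Whether it is positive semidefinite can be read from the signs of the coefficients of its characteristic polynomial. These are computable in space polylogarithmic in the size of the matrix [3, 5]. For circular padding, guess $j$ in (1) and evaluate the norm within $n^{-\alpha}/3$. ∎

## 6 Conclusion

We have located the error exponent at which the spectral norm of a convolutional layer stops being computable in time polylogarithmic in the resolution. It is $2$ for zero and circular padding and $0$ for replicate and reflect padding. Thus the padding, which affects only the border pixels, determines the complexity class of the problem. We do not settle the borderline case $\alpha=2$, and we have not optimized the filter size or the exponent in Theorem 4.

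## A Replicate and reflect padding

### Proof of hardness in Theorem 2

Take $N$ and $E$ from Lemma 2 and put $L=N^4$. We construct a kernel that does not depend on $n$. Let
$$D=\operatorname{diag}(i^j)_{j\in[n]},\qquad V=iD^*R_1^TD,\qquad U=D^*R_{-1}D.$$
Consider any form built from pointwise terms and terms $\operatorname{Re}\langle u,V_dv\rangle$ and $\operatorname{Re}\langle u,U_dv\rangle$. The unitary change of variables $D\otimes D$ turns it into a local form.

For $j<n-1$ we have $V\delta_j=\delta_{j+1}$. At the far end, $V\delta_{n-1}=i\delta_{n-1}$ for replicate padding and $V\delta_{n-1}=-\delta_{n-2}$ for reflect padding. Write $|u|_*^2=|u_{n-2}|^2+|u_{n-1}|^2$.

*The reflecting border.* Let $\phi=\delta_0$ for replicate padding and $\phi=\delta_1$ for reflect padding. Then
$$G:=2I-U^*U=I-\phi\phi^T+\delta_{n-1}\delta_{n-1}^T .$$
So (5) holds with $\beta\ge1/(2N^2)$, independently of $n$. Also $\langle x,Gx\rangle\ge|x|_*^2$, because $n\ge4$. Define $E_1$ as in Step 1.

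*The Laguerre shift.* Let $J_V$ be the expression (8) with $V$ in place of $S$. We claim that for $u,v,g\in\mathbb C^n$ and $f=v+W^*u$,

$$J_V(u,v,g)\ge-\|f\|^2-O(|u|_*^2+|v|_*^2). \tag{10}$$

Put $t=g_{n-1}$. For replicate padding, $\operatorname{Re}\langle g,Vg\rangle=\operatorname{Re}\langle g,Sg\rangle$, so
$$J_V=J(u,v,g)+O\big(|t|(|u|_*+|v|_*)\big).$$
The vector $f$ is supported in $[n]$, since $W^*$ is a power series in $S^*$. Entry $n$ of $(I-\rho S)g$ is $-\rho t$. Thus (9) gives $J\ge\rho^2|t|^2-\|f\|^2$.

For reflect padding, let $g'=g-t\delta_{n-1}$. Then $Vg=Sg'-t\delta_{n-2}$ and $\operatorname{Re}\langle g,Vg\rangle=\operatorname{Re}\langle g',Sg'\rangle$. Hence
$$J_V=J(u,v,g')+(1+\rho^2)|t|^2+O\big(|t|(|u|_*+|v|_*)\big),$$
and $J(u,v,g')\ge-\|f\|^2$. In both cases, completing the square in $|t|$ proves (10).

*The far border.* Put $p(y)=2\|y\|^2-2\operatorname{Re}\langle y,Vy\rangle$. By the identities above, $p(y)$ equals $\|(I-S)y\|^2$ for replicate padding. For reflect padding it equals $\|(I-S)y'\|^2+2|y_{n-1}|^2$, where $y'=y-y_{n-1}\delta_{n-1}$. In both cases $p(y)\ge|y|_*^2/3$.

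Perform Step 2 with $J_V$, and add
$$C_1N\big(p_1(y)+p_2(y)\big)+C_1\sum_x\langle x,Gx\rangle.$$
For a large absolute constant $C_1$, this dominates the sum of all errors in (10). Finally, add a channel $x'$ for each $x$, and replace $\langle x,Gx\rangle$ by
$$2\|x\|^2+\|x'\|^2-2\operatorname{Re}\langle x',Ux\rangle=\langle x,Gx\rangle+\|x'-Ux\|^2.$$
The resulting form $Q$ is local after the change of variables, with $\Lambda=N^{O(1)}$. For a rejected word, $Q\ge E_1\ge0$ at every $n\ge4$.

For an accepted word, first work on $\mathbb N^2$, with $S$ in place of $V$ and the half-line version of $U$. Take the vector from Step 3 and put $x'=Ux$. By (2) and Cauchy–Schwarz, $p_d(y)\le2N/L$, so the added terms total $O(N^{-2})$. Truncate to $[LN^2]^2=[N^6]^2$ as before. We obtain $Q(\xi)\le-1/(2N)$ and $\|\xi\|\le N^{O(1)}$. For $n\ge N^6+2$, the finite and half-line operators agree on this vector.

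Lemma 1 gives a kernel and an absolute constant $C$ with two properties. For a rejected word, $\|T_n\|_2\le1$ for all $n\ge4$. For an accepted word, $\|T_n\|_2\ge1+N^{-C}$ for all $n\ge N^6+2$. This proves the second assertion with $b=O(\log N)$. The first follows by taking $n=N^k$ with $k>\max(6,C/\alpha)$. ∎

## B Circular padding

### Proof of hardness in Theorem 3

Given positive integers $a,b,c$, it is NP-complete to decide whether $x^2\equiv a\pmod b$ has an integer solution with $0\le x\le c$ [16]. Let $N\ge a+b+c+1$ be large, and let $n=N^k$ with $k\ge9$ and $10/k<\alpha-2$. Write $D_d$ for $\frac n{2\pi i}(R_1-I)$ along direction $d$. On two complex channels, define
$$Q(p,q)=N^6\|q-D_1p\|^2+N^6\|D_1q-ap-bD_2p\|^2+\|q\|^2-(c+\tfrac12)^2\|p\|^2.$$
This is a local form with $\Lambda=O(N^8n^2)$.

The Fourier transform splits $Q$ into forms on $\mathbb C^2$, indexed by integers $j_1,j_2$ with $|j_d|\le n/2$. In each of them, $D_d$ becomes the scalar $\sigma_d=\frac n{2\pi i}(e^{2\pi ij_d/n}-1)$, which satisfies
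$$|\sigma_d|\ge|j_d|/2,\qquad|\sigma_d-j_d|\le\pi j_d^2/n.$$

If $x$ is a solution, take $j_1=x$, $j_2=(x^2-a)/b$ and $(p,q)=(1,x)$. Both residuals are $O(N^5/n)$, so $Q\le O(N^{16}/n^2)-1/4\le-1/8$. We may therefore take $\gamma=\Omega(N^{-2})$.

Conversely, suppose the form at some frequency takes a negative value. Then $p\ne0$, and we scale to $p=1$. It follows that $|q|<c+\frac12$ and that both residuals are below $N^{-2}$. Hence $j_1=O(N)$ and $j_2=O(N^2)$, and then
$$|q-j_1|=O(N^{-2}),\qquad|j_1^2-a-bj_2|=O(N^{-1}).$$
The last quantity is an integer, so it vanishes. Thus $|j_1|\le c$ is a solution.

Lemma 1 gives a kernel with four real channels and the gap $\Omega(n^{-2-10/k})\ge n^{-\alpha}$. ∎

## C A fixed kernel

This appendix proves Theorem 4. Padding is zero throughout, $n$ is large, and all implied constants are independent of $n$.

### C.1 An automaton that reads the resolution

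Fix a Turing machine with alphabet $\{0,1\}$ and a one-sided tape that decides a PSPACE-complete language in polynomial space. Its inputs are self-delimiting, begin with 1 and are followed by zeros. Let $a$ be the odd integer whose binary digits, lowest first, are the input. Let $m$ be a polynomial bound exceeding the input length and the space used. Put $n=a2^m$.

A grid automaton on $[n]^2$ stores $r\in[n]$ as the position $(r,0)$. It can perform the following walks and retrace each of them.

- Going along $(-2,1)$ to the left side and back along $(1,-1)$ gives $\lfloor r/2\rfloor$ and reveals the parity of $r$.
- Going along $(-1,1)$ to the left side and back along $(2,-1)$ gives $2r$ if $r<n/2$. Otherwise the right side blocks the walk, which reveals that $r\ge n/2$.
- The mirror images of these walks give $\lfloor r/2\rfloor+n/2$ and, for $r\ge n/2$, the value $2r+1-n$.

Encode a tape whose head is at cell $j<m$ by
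$$r=n\sum_{l=1}^jt_l2^{-l}+e,\qquad0\le e<2^{m-j}.$$
Here $t_1,\dots,t_j$ are the cells to the left of the head, nearest first. The binary digits of $e$ are the scanned cell and the cells to its right.

The scanned bit $e_0$ is the parity of $r$, and it is changed by adding $\pm1$. Also, $t_1=1$ exactly when $r\ge n/2$. A right move is $r\mapsto\lfloor r/2\rfloor+e_0n/2$, and a left move is $r\mapsto2r+t_1-t_1n$. To load the input, pass from $0$ to $n/2$ and halve until the value is odd, which gives $r=a$.

So one fixed automaton simulates the machine. On acceptance, it walks to the origin and enters its only accepting state $acc$. Call this configuration $\omega^*$.

### C.2 A form with a polynomial gap

From now on, $\Pi$ denotes restriction to a side of the image, and $\Pi_1,\Pi_2$ refer to the two sides through the origin. Let $\zeta=(3+4i)/5$ and
$$E(y)=\sum_{\omega\text{ not accepting}}|y(\omega)-\zeta y(\omega^+)|^2+\|y_{st}\|^2+\sum_{d=1}^2\|(I-\Pi_d)y_{acc}\|^2 .$$
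Since $R_{\pm1}^TR_{\pm1}=I-\Pi$ for the appropriate side, $E$ is a fixed local form plus a fixed sum of terms $\pm\|\Pi u\|^2$.

If the machine rejects, put $y(\omega)=\zeta^t$ when $\omega$ reaches $\omega^*$ in $t$ steps, and $y(\omega)=0$ otherwise. Then $y\ne0$ and $E(y)=0$.

If the machine accepts, we claim that for some constant $c_0$,

$$E(y)\ge n^{-c_0}\|y\|^2\quad\text{for all }y. \tag{11}$$

There are $O(n^2)$ configurations, and $|y|$ changes by at most $\sqrt{E(y)}$ in one step. So it suffices to bound $|y|$ where a run stops or cycles.

- At a final configuration other than $\omega^*$, we have $|y|\le\sqrt{E(y)}$.
- At $\omega^*$, the accepting run and the term $\|y_{st}\|^2$ give $|y|=O(n^2)\sqrt{E(y)}$.
- On a cycle of length $t=O(n^2)$, we have $|1-\zeta^t|\,|y|\le t\sqrt{E(y)}$.

The algebraic number $\zeta$ has modulus one and is not a root of unity. Baker's theorem [2, Theorem 3.1] therefore gives $|1-\zeta^t|\ge(t+1)^{-O(1)}$ for all $t\ge1$. This proves (11).

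### C.3 A resonance that needs no tuning

Fix an integer $k$ with $2k>c_0$. Define $n\times n$ matrices $B_\sigma$ by
$$\langle x,B_\sigma x\rangle=\|(I-S)^kx\|^2+\sigma|x_0|^2.$$
Let $\nu>0$ be the smallest eigenvalue of $B_{1/2}$, with unit eigenvector $\psi$.

**Lemma 3.** *We have $\nu=O(n^{-2k})$, $\psi_0\ne0$, and $B_{3/2}\succeq(\nu+n^{-O(1)})I$. The number $\nu$ can be computed within any fixed power of $1/n$ in time polynomial in $\log n$.*

*Proof.* The test vector $x_j=f(j/n)$, for a smooth bump $f$ supported in $(0,1)$, gives the bound on $\nu$.

The Duduchava–Roch formula (see [6]) states that
$$(B_0^{-1})_{pq}=\frac{\binom{p+k}k\binom{q+k}k}{\binom{2k}k}\sum_{l=\max(p,q)}^{n-1}\frac{\binom{l-p+k-1}{k-1}\binom{l-q+k-1}{k-1}}{\binom{l+2k}{2k}}.$$
So all entries of $B_0^{-1}$ lie between $n^{-O(1)}$ and $n^{O(1)}$. Let $B_0'$ be the same matrix of order $n-1$. The Sherman–Morrison formula gives
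$$B_\sigma^{-1}=\vartheta B_0^{-1}+(1-\vartheta)\big(0\oplus(B_0')^{-1}\big),\qquad\vartheta=\frac1{1+\sigma(B_0^{-1})_{00}}.$$
Hence the same entry bounds hold for $\sigma\in\{\frac12,\frac32\}$.

By Perron–Frobenius, the smallest eigenvalue $\nu_\sigma\ge n^{-O(1)}$ of $B_\sigma$ has a positive unit eigenvector $\chi$. It satisfies $\chi_0=\nu_\sigma(B_\sigma^{-1}\chi)_0\ge n^{-O(1)}$. For $\sigma=\frac12$ this shows $\psi_0\ne0$. For $\sigma=\frac32$ it gives
$$\nu_{3/2}=\langle\chi,B_{1/2}\chi\rangle+\chi_0^2\ge\nu+n^{-O(1)}.$$

To compute $\nu$, write rows $1,\dots,n-1$ of the eigenvalue equation in terms of generating functions:
$$\big((1-z)^{2k}-\nu(-z)^k\big)\psi(z)\equiv p(z)\pmod{z^n},$$
where $p$ has degree at most $k$ and bounded coefficients. Therefore
$$\psi(z)\equiv\sum_{0\le t<n/k}\nu^t(-z)^{kt}p(z)(1-z)^{-2k(t+1)}\pmod{z^n}.$$
In term $t$, the coefficient of $z^j$ is a polynomial in $j$ of degree less than $2k(t+1)$. On $[n]$ it is bounded by
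$$O(1)\,\nu^t\frac{(4n)^{2k(t+1)}}{(2k(t+1))!}\le\frac{n^{2k}\,O(1)^{t+1}}{t!}.$$
Dropping the terms with $t>\log n$ changes $\psi$ by less than any fixed power of $1/n$.

It thus suffices to minimize the Rayleigh quotient of $B_{1/2}$ over polynomials in $j$ of degree $O(\log n)$. In the monomial basis, the entries of both matrices of this quotient are power sums plus $O(1)$ border terms. They can be computed exactly in time polynomial in $\log n$. Bisection with semidefiniteness tests then finds the minimum. ∎

### C.4 Proof of Theorem 4

We remove the border terms of $E$. By reflection symmetry it suffices to describe the side $j=0$. Using new channels $g,g',x$ for each term, make the replacements
$$|u_0|^2\ \longrightarrow\ \|u-Sg\|^2,$$
$$-|u_0|^2\ \longrightarrow\ \|u-x-Sg\|^2+\|u+x-g'\|^2+\|(I-S)^kx\|^2 .$$
The norms are taken in $\ell^2(\mathbb N)$, so all these terms are Toeplitz forms. The result is $\langle\xi,H_n\xi\rangle$, where $H_n$ is the Hermitian Jacobian of a fixed $(2k+1)\times(2k+1)$ kernel with entries in $\mathbb Q(i)$.

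Define $\lambda\in(0,1)$ and $\mu=\lambda/(1-\lambda)$ by $\lambda+2\mu=\nu$. We compare $\lambda_{\min}(H_n)$ with $\lambda$ through the form $\Phi(\xi)=\langle\xi,(H_n-\lambda I)\xi\rangle$. Note that $\|u-Sg\|^2=|u_0|^2+\|S^*u-g\|^2$, and that

$$\|f-g\|^2-\lambda\|g\|^2=-\mu\|f\|^2+(1-\lambda)\Big\|g-\frac f{1-\lambda}\Big\|^2. \tag{12}$$

After minimizing over $g$ and $g'$, the first replacement contributes $|u_0|^2-\mu\|S^*u\|^2$ to $\Phi$. By the parallelogram law, the second contributes

$$-|u_0|^2+2\Big|u_0-\frac{x_0}2\Big|^2+\langle x,(B_{1/2}-\nu I)x\rangle+\mu\big(|u_0-x_0|^2-2\|u\|^2\big). \tag{13}$$

Suppose the machine rejects. Take $y\ne0$ with $E(y)=0$, and set $x=2u_0\psi/\psi_0$ on every line. Each contribution is then at most the term it replaced. So $\Phi(\xi)\le0$, and $\lambda_{\min}(H_n)\le\lambda$.

Suppose the machine accepts. By (11) and Lemma 3,
$$E(y)-O(\nu)\|y\|^2\ge\tfrac12n^{-c_0}\|y\|^2.$$
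Hence $\Phi(\xi)$ is at least $\frac12n^{-c_0}\|y\|^2$, plus the two middle terms of each copy of (13), plus the squares from (12). All of these are nonnegative. We can now bound the following by $n^{O(1)}\Phi(\xi)$, in order:

1. the squared norm of $y$;
2. the sum of $|x_0|^2$ over all lines and channels $x$;
3. the squared norms of the channels $x$, using $B_{3/2}-\nu I\succeq n^{-O(1)}I$;
4. the squared norms of the channels $g$ and $g'$, using (12).

Thus $\lambda_{\min}(H_n)\ge\lambda+n^{-c_1}$ for a constant $c_1$.

Fix an integer $\Lambda\ge\sup_n\|H_n\|_2$, and let $T_n$ be $I-H_n/\Lambda$ with its channels split into real and imaginary parts. This is the Jacobian of a fixed rational kernel, and
$$\|T_n\|_2=1-\lambda_{\min}(H_n)/\Lambda .$$
By Lemma 3, $\lambda$ can be computed within $n^{-c_1-1}$ in polynomial time. So one value of $\|T_n\|_2$ within $n^{-c_1-1}$, at $n=a2^m$, decides whether the machine accepts. ∎
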